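# Learning Class-Orthogonal and Domain-Coherent Polynomial Features without Target Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometry-aware Unsupervised Domain Adaptation (UDA) seeks features in which different classes are orthogonal and the two domains share their class subspaces. Its theory describes this geometry through the true target labels, and does not show that it can be found without them. We prove that it can, when the features are polynomials of bounded degree and each class is a bounded-degree polynomial image of a boundedly reweighted Gaussian. Suppose that some unknown feature map attains the geometry up to a leakage $\epsilon$. We require $\epsilon$ to be below a constant that is independent of the dimension, the number of classes and the class proportions. Then polynomially many semidefinite programs of polynomial size return features with leakage $O(\epsilon)$, up to a permutation of the target classes. The resulting target error is optimal in the worst case, up to a factor $O(\sqrt{\log(1/\epsilon)})$. The permutation is the identity whenever no other matching of classes is compatible with leakage $O(\epsilon)$. Neither overlap between the domains nor initial pseudo-labels are needed.

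## 1. Introduction

A classifier trained on a labeled source domain can fail on a target domain whose distribution differs. UDA tries to repair it using unlabeled target data. Luo, Ren and Chen (2021) proposed a geometric goal for this task. Different classes should occupy orthogonal subspaces of the feature space (*class orthogonality*), and each class should occupy the same subspace in both domains (*domain coherence*). They showed that a nuclear norm objective can be optimized by both properties at once.

That objective groups the target samples by class, so it depends on the labels that UDA is meant to find. The later theory of Luo et al. (2024) likewise uses true target labels in the analysis and pseudo-labels in training. Under a large shift this is circular: good features need good pseudo-labels, and good pseudo-labels need good features. The basic question remains. *If a feature map with the desired geometry exists, can it be found efficiently without target labels?*

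We answer it affirmatively for polynomial features and polynomial generative classes. This model includes Gaussians with arbitrary means and covariances, intersecting subspaces, and noisy curved manifolds of any latent dimension. All guarantees are for fixed degrees and a fixed regularity constant $A$. Our contributions are as follows.

- We show that approximate class orthogonality can be exploited without knowing the map or the labels. Semidefinite programs (SDPs) on the unlabeled sample produce one pseudo-class per true class (Theorem 3.5). Their number and size are polynomial in both the dimension and the inverse of the smallest class proportion. The tolerated leakage depends on neither.
- We match the pseudo-classes to the source classes and obtain features that are orthogonal and coherent up to $O(\epsilon)$. Up to a permutation of the labels, the target error is $O(\epsilon^{1/(2m)}\sqrt{\log(1/\epsilon)})$, where $m$ is the product of the two degrees (Theorem 3.6).
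- We show that the exponent $1/(2m)$ cannot be improved even with target labels. We also show that no learner can remove the permutation when a second matching satisfies the same hypothesis (Section 4).

Our algorithm differs from gradient descent on the nuclear norm objective, and we make no claim about the latter. We count exact SDP solutions as elementary steps.

## 2. Related Work

### 2.1. Unsupervised Domain Adaptation

Ben-David et al. (2010) bound the target error by the source error, a discrepancy, and a joint error that cannot be observed. Zhao et al. (2019) show that aligning the marginal distributions can increase the joint error. Wei et al. (2021) and Cai et al. (2021) prove that self-training corrects pseudo-labels under expansion assumptions. They start from an informative teacher and analyze global minimizers of nonconvex objectives. Efficient algorithms under arbitrary shift are known when the learner may abstain on target points (e.g., Chandrasekaran et al., 2026).

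Our learner starts without a teacher, solves only convex programs and a matching problem, and labels every target point. In exchange, it assumes a generative model for the classes.

### 2.2. Class-Specific Learning

Qiu and Sapiro (2015) introduced the nuclear norm criterion for class orthogonality, and Lezama et al. (2018) applied it to deep networks. For unlabeled data, Qiu and Sapiro alternate between clustering and feature learning, and leave the convergence of this scheme open. Rahmani and Atia (2017) cluster subspaces by searching for directions private to one subspace. These are the linear, noiseless case of the selective features below.

The closest guarantee is due to Brubaker and Vempala (2008), who show that a good Fisher discriminant can be found without labels. They need $k$ Gaussian classes with affinely independent means and overlap $\tilde O(p^3/k^3)$, where $p$ is the smallest class proportion. Sum-of-squares methods cluster pairwise separated Gaussians in dimension $D$ in time $D^{\mathrm{poly}(k)}$ for equal weights (Bakshi and Kothari, 2020; Diakonikolas et al., 2020). For centered Gaussians, Anderson et al. (2024) obtain time $\mathrm{poly}(D)f(1/p)$ with $f$ triply exponential. Bakshi et al. (2024) treat some non-Gaussian classes in quasi-polynomial time for fixed $k$.

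Pairwise separation is weaker than class orthogonality, and under it statistical query algorithms need $D^{\Omega(k)}$ resources (Diakonikolas, Kane and Stewart, 2017). We show that class orthogonality removes $k$ from both the exponent and the separation requirement, for non-Gaussian classes and nonlinear features.

## 3. Proposed Method

There are $k\ge2$ classes and two domains $e\in\{s,t\}$, with class proportions $p_i^e\ge p$. We write $\mathbb E_i^e$ for the expectation over class $i$ of domain $e$. The learner receives $n$ independent labeled source samples and $n$ independent unlabeled target samples.

**Classes.** An input of class $i$ in domain $e$ is $\phi_i^e(g)\in\mathbb R^D$, where $\phi_i^e$ is an unknown polynomial map of degree at most $r$. The latent vector $g$ has any finite dimension, and any law whose density is at most $A$ times the standard Gaussian density. This law may depend on $i$ and $e$.

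**Features.** Features are polynomials of degree at most $\ell$. Let $x\in\mathbb R^N$, with $N=\binom{D+\ell}{\ell}$, list the monomials of the input. Features are then linear in $x$, and $x$ has degree at most $m=r\ell$ in $g$. The *energy* of a block of features $Fx$ is
$$\psi(x)=\|Fx\|^2=x^\top Wx,\qquad W=F^\top F\succeq0.$$
We call the block $(\eta,B)$-*selective* for class $i$ of domain $e$ if
$$1\le \mathbb E_i^e\psi\le B,\qquad \sum_{l\ne i}p_l^e\,\mathbb E_l^e\psi\le\eta\,p_i^e. \tag{1}$$
We refer to $\eta$ as its leakage.

**Assumption 3.1 (Geometry).** There is a feature map $G=(G_1,\dots,G_k)$, with energies $f_i=\|G_ix\|^2$ and $h_i=\sum_{j\ne i}f_j$, such that for every $i$:

**(i)** $G_i$ is $(\epsilon,A)$-selective for class $i$ in both domains;

**(ii)** $\mathbb E_i^t h_i\le\epsilon$.

For $\epsilon=0$, class $i$ lies in the $i$-th of $k$ orthogonal subspaces, and has comparable nonzero energy there in the two domains. The geometry of Luo et al. (2021) has this form when it holds for the distributions, no class is mapped to zero, and $A$ bounds the energy ratios. The learner knows $m$ and $A$, but not $G$ or $\epsilon$.

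**Constants.** The letters $c,C$ denote positive constants that depend only on $m$ and $A$, and $\asymp$ denotes equality up to such constants. A subscript $\delta$ or $\rho$ indicates an additional dependence. The small constant $\delta=\delta(m,A)<1/10$ is fixed in the proof of Theorem 3.5, after which we drop that subscript. Throughout,
$$\epsilon\le\epsilon_0,\qquad n\ge C_\delta\,N^2p^{-1}\log^{C}(N/p), \tag{2}$$
where $\epsilon_0=\epsilon_0(m,A)\le\delta$ is chosen last.

### 3.1. Motivation

Let $u$ be a row of $G_i$ and $v$ a row of $G_j$, with $i\ne j$. The product $(u^\top x)(v^\top x)$ is small at a typical sample. However, $(u^\top x)(v^\top x')$ is large when $x$ and $x'$ come from classes $i$ and $j$. Inside one class, these two kinds of product have comparable size. So we link as many pairs of samples as possible while keeping the two kinds comparable for *all* $u,v$. This rule does not mention $G$, but it allows few links between the classes that $G$ separates.

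To make the rule tractable, write $P\sqsubseteq Q$ if $Q-P$ is a sum of squares of bilinear forms in $(u,v)$. This is a semidefinite constraint, and it implies $P\le Q$ pointwise. Such sums of squares form a closed convex cone, so $\sqsubseteq$ is preserved by expectations. We use one elementary rule.

> **(R)** If $\Xi(u,v)$ is a bilinear map into a finite-dimensional real space, and $q_1\le q_2$ are quadratic forms on that space, then $q_1(\Xi)\sqsubseteq q_2(\Xi)$.

We also recall two facts. For a nonzero polynomial $q$ of degree at most $j\le 4m$ in a standard Gaussian vector, and for $t\ge1$ and $\tau>0$,
$$\|q\|_4\le C\|q\|_2,\quad \Pr\big(|q|>Ct^{j/2}\|q\|_2\big)\le e^{-t},\quad \Pr\big(|q|\le\tau\|q\|_2\big)\le C\tau^{1/j}. \tag{3}$$
The first two bounds are hypercontractivity (Janson, 1997). The third is due to Carbery and Wright (2001).

Under our latent laws, probabilities are at most $A$ times larger. By the third bound, the $L^2$ norm of $q$ under such a law is therefore comparable to its Gaussian $L^2$ norm. Hence (3) holds in every class. The triangle inequality then gives $\mathbb E\psi\le\|\psi\|_2\le C\,\mathbb E\psi$ for every energy $\psi$.

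**Lemma 3.2 (Decoupling).** *In every class,*
$$c\,\mathbb E\big[(u^\top x)^2(v^\top x)^2\big]\ \sqsubseteq\ \mathbb E(u^\top x)^2\;\mathbb E(v^\top x)^2\ \sqsubseteq\ C\,\mathbb E\big[(u^\top x)^2(v^\top x)^2\big].$$

*Proof.* By the comparison of $L^2$ norms and (R), we may assume that $g$ is standard Gaussian. Put $f(g)=u^\top x$ and $h(g)=v^\top x$.

*Left inequality.* Let $f_\alpha,h_\beta$ be the symmetric Hermite coefficient tensors of $f,h$, so that $\mathbb Ef^2=\sum_\alpha\alpha!\|f_\alpha\|^2$. The Hermite product formula expresses the coefficient tensors of $fh$ as combinations of symmetrized contractions $f_\alpha\otimes_jh_\beta$, with weights bounded in terms of $m$. By (R),
$$\mathbb E(fh)^2\sqsubseteq C\sum_{\alpha,\beta,j}\|f_\alpha\otimes_jh_\beta\|^2 .$$
Each entry of a contraction is an inner product of a slice of $f_\alpha$ with a slice of $h_\beta$. Lagrange's identity gives $\|f_\alpha\otimes_jh_\beta\|^2\sqsubseteq\|f_\alpha\|^2\|h_\beta\|^2$. Summing proves the claim.

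*Right inequality.* Take an independent copy $g'$ of $g$, and set
$$F(\theta)=f(g\cos\theta+g'\sin\theta),\qquad H(\theta)=h(g\cos\theta+g'\sin\theta).$$
For fixed $g,g'$, these are real trigonometric polynomials of degree at most $m$. Their Fourier coefficients $\hat F_\alpha,\hat H_\beta$ are linear in $u$ and $v$, respectively. Consider
$$\Phi(\theta,t)=F(\theta+\mathrm it)\,H(\theta-\mathrm it)=\sum_{|\alpha|,|\beta|\le m}\hat F_\alpha\hat H_\beta\,e^{\mathrm i(\alpha+\beta)\theta}e^{(\beta-\alpha)t}.$$
These exponentials are linearly independent on $[0,2\pi]\times[-1,1]$. So $\iint|\Phi|^2$ is a positive definite form in the array $(\hat F_\alpha\hat H_\beta)$, and this form depends only on $m$. Since $F(0)H(\pi/2)$ is linear in the same array, (R) gives
$$F(0)^2H(\pi/2)^2\sqsubseteq C\iint|\Phi|^2 .$$

Because $H$ is real, $H(\theta-\mathrm it)$ is the conjugate of $H(\theta+\mathrm it)$. Hence $|\Phi(\theta,t)|^2=|(FH)(\theta+\mathrm it)|^2$ as polynomials in $(u,v)$. Parseval's identity and (R), applied now to the coefficients of $FH$, give
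$$\iint|\Phi|^2\sqsubseteq 2e^{4m}\int_0^{2\pi}F(\theta)^2H(\theta)^2\,d\theta .$$
Take expectations. We have $F(0)=f(g)$ and $H(\pi/2)=h(g')$, and each $g\cos\theta+g'\sin\theta$ is standard Gaussian. ∎

The left inequality is the Gaussian form of the certifiable hypercontractivity of Barak et al. (2012). The right one takes the place of certifiable anti-concentration (Karmalkar et al., 2019; Raghavendra and Yau, 2020). The rotation in its proof is the classical device of Maurey and Pisier.

### 3.2. Label-Free Geometry-Aware Transfer

We first record what a typical sample looks like. We then build pseudo-classes from the target sample alone, and finally match them to the source.

#### 3.2.1. Sample Regularity

Fix a domain and omit its superscript. Let $T_i$ index the samples of class $i$, let $n_i=|T_i|$, and let $\Sigma_i=\mathbb E_ixx^\top$. We write $\psi(a)=\psi(x_a)$ and $\psi(S)=\sum_{a\in S}\psi(a)$. We also regard an energy as the vector of its $n$ sample values.

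**Lemma 3.3.** *With probability at least $0.99$, the following hold in both domains, for every class $i$ and every quadratic form $q$ on $\mathbb R^N$:*

**(i)** $np_i/2\le n_i\le2np_i$;

**(ii)** $\sum_{a\in T_i}q(x_a)^2\le2n_i\,\mathbb E_iq^2$;

**(iii)** *for each $\rho\ge\delta/4$, at most $\rho n_i$ indices $a\in T_i$ have $q(x_a)^2<c_\rho\,\mathbb E_iq^2$.*

*Proof.* Part (i) is Chernoff's bound. Condition on the labels from now on.

For (ii), let $z(x)$ list an orthonormal basis of the quadratic forms in $L^2$ of class $i$. It has at most $N^2$ entries. Almost surely, all forms of norm zero vanish on the samples of that class. By (3), all these samples satisfy $\|z\|^2\le R:=CN^2\log^{2m}(kn_i)$, except with probability $10^{-3}/k$.

The matrix Chernoff bound (Tropp, 2012) concerns $n_i$ independent positive semidefinite matrices of order at most $N^2$, with norms at most $R$ and means at most $I$. It says that their sum is at most $2n_iI$, except with probability $N^2(e/4)^{n_i/R}$. Apply it to $zz^\top\mathbf 1\{\|z\|^2\le R\}$.

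For (iii), we use the small-ball argument of Koltchinskii and Mendelson (2015). The sets $\{|q|<t\}$ have VC dimension $O(N^2)$. By the VC theorem and (2), their empirical frequencies are all within $\delta/8$ of their probabilities, except with probability $10^{-3}/k$. By (3), we can choose $c_\rho$ so that $\Pr_i(q^2<c_\rho\mathbb E_iq^2)\le\rho/2$.

A union bound over the $2k$ classes completes the proof. ∎

From now on we work on this event. It has three consequences for every energy $\psi$ and all weights $\nu\in[0,1]^{T_i}$:
$$\psi(T_i)\asymp n_i\mathbb E_i\psi,\qquad\sum_{a\in T_i}\psi(a)^2\le Cn_i(\mathbb E_i\psi)^2, \tag{4}$$
$$\sum_a\nu_a\le\rho n_i\ \Longrightarrow\ \sum_a\nu_a\psi(a)\le C\sqrt\rho\;\psi(T_i), \tag{5}$$
$$\sum_a\nu_a\ge\rho n_i,\ \ \rho\ge\delta\ \Longrightarrow\ \sum_a\nu_a\psi(a)\ge c_\rho\,n_i\mathbb E_i\psi. \tag{6}$$
Here (4) follows from parts (ii) and (iii). Then (5) follows from (4) by Cauchy–Schwarz, and (6) follows from part (iii) applied with $\rho/2$.

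In the target domain, Assumption 3.1 gives $\mathbb E_lf_i\le\epsilon$ and $\mathbb E_lh_i\le A+1$ for $l\ne i$. Separating the term $l=i$ and using (1), we obtain
$$\sum_lp_l(\mathbb E_lf_i)^2\le Cp_i,\qquad\sum_lp_l\,\mathbb E_lf_i\,\mathbb E_lh_i\le C\epsilon p_i. \tag{7}$$
Together with (1) and (4), this yields
$$f_i(T_i)\asymp n_i,\qquad f_i(T_i^c)\le C\epsilon n_i,\qquad\sum_af_i(a)^2\le Cn_i. \tag{8}$$

#### 3.2.2. Class Orthogonal Constraint

This part uses only the target sample. For a matrix $K$ of links and a vector $\omega$ of weights, define
$$P_K=\sum_{a,b}K_{ab}(u^\top x_a)^2(v^\top x_b)^2,\qquad Q_\omega=\sum_a\omega_a(u^\top x_a)^2(v^\top x_a)^2 .$$
For each guess $d\in\{1,\dots,n\}$ of a class size, we solve
$$\max\ \sum_{a,b}K_{ab}\quad\text{s.t.}\quad K\in[0,1]^{n\times n},\quad\omega\in[0,Ld]^n,\quad\kappa^{-1}Q_\omega\sqsubseteq P_K\sqsubseteq\kappa Q_\omega . \tag{9}$$
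The constants $\kappa$ and $L$ depend on $m,A,\delta$ and are chosen below. The feasible set is compact and contains zero.

We read classes off from $K$ through the energies that are spread over about $d$ or more samples:
$$\mathcal F_d=\Big\{\text{energies }\varphi:\ \sum_a\varphi(a)=d,\ \ \sum_a\varphi(a)^2\le C_0d\Big\}.$$
By (8), we can fix $C_0$, independently of $\delta$, so that $\bar f_i:=n_if_i/\sum_af_i(a)$ belongs to $\mathcal F_{n_i}$.

**Lemma 3.4.** *Let $(K,\omega)$ solve (9). For every class $i$:*

**(i)** *every energy $\psi$ satisfies $f_i^\top K\psi\le C_\delta\,d\,n\sum_lp_l\,\mathbb E_lf_i\,\mathbb E_l\psi$;*

**(ii)** *all but $2\delta n_i$ rows $a\in T_i$ are clean, meaning that $\sum_{b\notin T_i}K_{ab}\varphi(b)\le C\sqrt\delta\,d$ for all $\varphi\in\mathcal F_d$;*

**(iii)** *if $d=n_i$, then $K_{ab}=1$ for all but $\delta n_i^2$ pairs in $T_i\times T_i$.*

*Proof.* Summing the constraint in (9) over the rows $u,v$ of two blocks gives, for all energies $\psi,\psi'$,
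$$\kappa^{-1}\sum_a\omega_a\psi'(a)\psi(a)\le\psi'^\top K\psi\le\kappa\sum_a\omega_a\psi'(a)\psi(a). \tag{10}$$

**(i)** Use the upper bound in (10) and $\omega_a\le Ld$. Then apply Cauchy–Schwarz and (4) in each class.

**(ii)** By (i) and (7), $f_i^\top Kh_i\le C_\delta\epsilon dn_i$. All but $\delta n_i$ indices of $T_i$ have $f_i(a)\ge c_\delta$. By Markov's inequality, all but $2\delta n_i$ rows of $T_i$ therefore satisfy
$$(Kh_i)_a\le C_\delta\epsilon d .$$
Fix such a row. Call a class $l\ne i$ *heavy* if $\sum_{b\in T_l}K_{ab}\ge\delta n_l$.

By (6), a heavy class contributes at least $c_\delta n_l$ to $(Kh_i)_a$. So the heavy classes contain at most $C_\delta\epsilon d$ samples in total. By Cauchy–Schwarz, any $\varphi\in\mathcal F_d$ gives them mass at most $\sqrt{C_0C_\delta\epsilon}\,d$. This is at most $\sqrt\delta\,d$ if $\epsilon_0$ is small. By (5), the remaining classes contribute at most $C\sqrt\delta\sum_l\varphi(T_l)=C\sqrt\delta\,d$.

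**(iii)** We first choose $\kappa$. Consider any $H\subseteq T_i\times T_i$ with $|H|\ge\delta n_i^2$, and any $U\subseteq T_i$ with $|U|\ge n_i/2$.

Let $M$ be an $N\times N$ matrix. For fixed $a$, the function $(x_a^\top Mx)^2$ is an energy with mean $x_a^\top M\Sigma_iM^\top x_a$. This mean is itself an energy of $x_a$, with mean $\mu=\operatorname{tr}(\Sigma_iM\Sigma_iM^\top)$. Applying Lemma 3.3(iii) twice with $\rho=\delta/4$, we find that $(x_a^\top Mx_b)^2\ge c_\delta\mu$ for all but $\delta n_i^2/2$ pairs. Applying (4) twice gives an upper bound, so
$$c_\delta n_i^2\mu\le\sum_{(a,b)\in H}(x_a^\top Mx_b)^2\le Cn_i^2\mu .$$
By (R) with $M=uv^\top$, the form $P_{\mathbf 1_H}$ is bounded on both sides in $\sqsubseteq$ by multiples of $n_i^2\,\mathbb E_i(u^\top x)^2\,\mathbb E_i(v^\top x)^2$. Likewise, Lemma 3.3 and (R) bound $Q_{n_i\mathbf 1_U}$ on both sides by multiples of $n_i^2\,\mathbb E_i[(u^\top x)^2(v^\top x)^2]$. By Lemma 3.2, there is $\kappa=\kappa(m,A,\delta)$ such that, for all such $H$ and $U$,
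$$\kappa^{-1}Q_{n_i\mathbf 1_U}\sqsubseteq P_{\mathbf 1_H}\sqsubseteq\kappa Q_{n_i\mathbf 1_U}. \tag{11}$$

Next we choose $L$. The lower bound in (10), together with $K_{ab}\le1$ and (8), gives
$$\sum_a\omega_af_i(a)^2\le\kappa\Big(\sum_af_i(a)\Big)^2\le C\kappa n_i^2 .$$
At least $3n_i/4$ indices of $T_i$ have $f_i(a)\ge c$, and at most $C\kappa n_i/L$ of these have $\omega_a=Ln_i$. Let $L$ be a large multiple of $\kappa$. Then $U=\{a\in T_i:\omega_a<Ln_i\}$ has at least $n_i/2$ elements.

Now let $H=\{(a,b)\in T_i\times T_i:K_{ab}<1\}$, and suppose $|H|\ge\delta n_i^2$. By (11), adding a small positive multiple of $(\mathbf 1_H,n_i\mathbf 1_U)$ to $(K,\omega)$ preserves feasibility. It also increases the objective, a contradiction. ∎

The two halves of the constraint have different roles. The upper half limits links between classes. The lower half keeps the weights of a class from being used up by other classes. This is why the lemma holds for every class, however rare, and not just on average.

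We now construct the pseudo-classes in three steps.

1. For each $d$ with $\mathcal F_d\neq\emptyset$, take a solution $K$ of (9). For each row $a$, let $\varphi$ maximize $(K\varphi)_a$ over $\mathcal F_d$. Keep the candidate $(\varphi,d,K)$ if $\varphi^\top K\varphi\ge(1-C_1\sqrt\delta)\,d^2$.
2. Define the *overlap* of two candidates as $\sum_b\min\{\varphi(b)/d,\ \varphi'(b)/d'\}$. Greedily choose a maximal family of kept candidates whose pairwise overlaps are below $c_1$.
3. For each chosen candidate, set
$$S=\Big\{b:\sum_a\varphi(a)K_{ab}\ge\frac d2\Big\},\qquad\hat\Sigma=\frac1d\sum_{b\in S}x_bx_b^\top,\qquad\hat p=\frac dn .$$

**Theorem 3.5 (Discriminability).** *Under Assumption 3.1 and (2), on the event of Lemma 3.3, and for suitable $C_1,c_1,\delta$, exactly $k$ candidates are chosen. They can be numbered so that $\hat p_i\asymp p_i$ and*
$$c\,\Sigma_i\ \preceq\ \hat\Sigma_i\ \preceq\ \frac C{p_i}\sum_lp_l\,(\mathbb E_lf_i)\,\Sigma_l . \tag{12}$$

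*Proof.* *Every class has a kept candidate.* Take $d=n_i$. By Lemma 3.4(ii) and (iii), some clean row $a\in T_i$ has $K_{ab}=1$ for all but $2\delta n_i$ indices $b\in T_i$. By (5) and (8),
$$(K\bar f_i)_a\ge(1-C\sqrt\delta)d .$$
The maximizer $\varphi$ for this row satisfies the same bound. Since the row is clean, $\varphi(T_i)\ge(1-C\sqrt\delta)d$. Applying Cauchy–Schwarz to the exceptional pairs of Lemma 3.4(iii), we get
$$d^2-\varphi^\top K\varphi\le2d\,\varphi(T_i^c)+\sqrt{\delta}\,n_i\sum_b\varphi(b)^2\le C_1\sqrt\delta\,d^2 .$$
This defines $C_1$, independently of $\delta$, and the candidate is kept.

*Every kept candidate belongs to one class.* By (5), the rows that are not clean carry $\varphi$-mass at most $C\sqrt\delta\,d$. Every row has $(K\varphi)_a\le d$, and a clean row of $T_i$ has $(K\varphi)_a\le\varphi(T_i)+C\sqrt\delta\,d$. Therefore
$$(1-C_1\sqrt\delta)d^2\le\varphi^\top K\varphi\le d\max_i\varphi(T_i)+C\sqrt\delta\,d^2 .$$
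So $\varphi(T_i)\ge(1-C\sqrt\delta)d$ for some $i$, which we call the class of the candidate.

*Exactly one candidate is chosen per class.* Candidates of different classes have overlap at most $C\sqrt\delta$. A candidate of class $i$ has $\mathbb E_i\varphi\ge cd/n_i$ by (4). Hence $\varphi(b)/d\ge c/n_i$ on three quarters of $T_i$. Two candidates of the same class thus have overlap at least some $c_1>0$ that is independent of $\delta$. For small $\delta$, the threshold $c_1$ separates the two cases.

*The matrix bounds.* Consider the chosen candidate of class $i$. The definition of $S$ gives
$$\tfrac d2\,\varphi(S^c)\le d^2-\varphi^\top K\varphi\le C_1\sqrt\delta\,d^2 .$$
For small $\delta$ it follows that $\varphi(S\cap T_i)\ge d/2$. By (5), $|S\cap T_i|\ge cn_i$. Also $d/2\le\varphi(T_i)\le\sqrt{n_iC_0d}$, so $d\le4C_0n_i$. By (6), every energy satisfies
$$\psi(S)\ge cn_i\,\mathbb E_i\psi\ge cd\,\mathbb E_i\psi . \tag{13}$$
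This is the lower bound in (12).

Now take any $b\in S$, whatever its class. For small $\delta$ we have $\varphi(T_i^c)\le d/4$, so $\sum_{a\in T_i}\varphi(a)K_{ab}\ge d/4$. By (5), $\sum_{a\in T_i}K_{ab}\ge cn_i$. By (6), $\sum_af_i(a)K_{ab}\ge cn_i$. Multiply by $\psi(b)$, sum over $S$, and use Lemma 3.4(i):
$$cn_i\,\psi(S)\le f_i^\top K\psi\le C_\delta\,d\,n\sum_lp_l\,\mathbb E_lf_i\,\mathbb E_l\psi . \tag{14}$$
This is the upper bound in (12). Taking $\psi=f_i$ in (13) and (14), and using (7), gives $n_i\le C_\delta d$. Hence $\hat p_i\asymp p_i$ once $\delta$ is fixed.

Every smallness condition on $\delta$, including those needed to apply (6), involved only constants independent of $\delta$. We fix $\delta$ to meet them all. ∎

Theorem 3.5 does not require the pseudo-labels to be exact. It shows that each $\hat\Sigma_i$ sees every direction of its own class. It also shows that other classes enter $\hat\Sigma_i$ only in proportion to the leakage of the unknown map $G$.

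#### 3.2.3. Domain Coherent Constraint

Write $\hat\Sigma_j^t,\hat p_j^t$ for the quantities just constructed. In the source, let $\hat\Sigma_i^s$ and $\hat p_i^s$ be the empirical second moment and frequency of class $i$. By Lemma 3.3 and (4), $\hat\Sigma_i^s\asymp\Sigma_i^s$ and $\hat p_i^s\asymp p_i^s$.

For a source class $i$ and a pseudo-class $j$, we look for one block that selects both. Let $\lambda_{ij}$ be the least $\lambda$ for which some $W\succeq0$ satisfies
$$\begin{aligned}
1\le\langle W,\hat\Sigma_i^s\rangle\le C_2,\qquad&\sum_{l\ne i}\hat p_l^s\langle W,\hat\Sigma_l^s\rangle\le\lambda\hat p_i^s,\\
1\le\langle W,\hat\Sigma_j^t\rangle\le C_2,\qquad&\sum_{l\ne j}\hat p_l^t\langle W,\hat\Sigma_l^t\rangle\le\lambda\hat p_j^t .
\end{aligned} \tag{15}$$
Set $\lambda_{ij}=\infty$ if this is infeasible. Otherwise a minimizer $W_{ij}$ exists, since $W$ may be restricted to the range of $\sum_{e,l}\hat\Sigma_l^e$, where the sublevel sets are compact.

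#### 3.2.4. Overall Model

> **Algorithm 1: Geometry-aware transfer without target labels**
>
> **Input:** a labeled source sample, an unlabeled target sample, and the bounds $m,A$.
>
> 1. Solve (9) for $d=1,\dots,n$, and construct the pseudo-classes.
> 2. Solve (15) for all pairs $(i,j)$.
> 3. Find a bijection $\sigma$ that minimizes $\max_i\lambda_{i\sigma(i)}$.
>
> **Output:** the blocks $\hat G_i=(C_3W_{i\sigma(i)})^{1/2}$ and the classifier $\hat y(x)=\arg\max_i\|\hat G_ix\|$.

The algorithm solves $O(n^2)$ SDPs of size polynomial in $n$ and $N$, and one bottleneck matching problem. In the analysis we number the pseudo-classes as in Theorem 3.5, so $\sigma$ becomes a permutation of the true labels.

**Theorem 3.6 (Geometry-Aware Transfer).** *For all $m$ and $A$ there are $\epsilon_0,C>0$ with the following property. Suppose that the classes follow the polynomial model above, that Assumption 3.1 holds with $\epsilon\le\epsilon_0$, and that $n\ge CN^2p^{-1}\log^C(N/p)$. Then, with probability at least $0.99$:*

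**(i)** *each $\hat G_i$ is $(C\epsilon,C)$-selective for source class $i$ and for target class $\sigma(i)$;*

**(ii)** *on a fresh target sample,*
$$\Pr\big(\sigma(\hat y(x))\ne y\big)\le C\,\epsilon^{1/(2m)}\sqrt{\log(1/\epsilon)},$$
*and this probability is zero if $\epsilon=0$;*

**(iii)** *if the identity is the only permutation for which blocks as in (i) exist, then $\sigma$ is the identity, and (ii) bounds the target error of $\hat y$.*

*Proof.* **(i)** We first show that $\lambda_{ii}\le C\epsilon$. Let $W=G_i^\top G_i$. By (12) and (7), $c\le\langle W,\hat\Sigma_i^t\rangle\le C$, and
$$\sum_{j\ne i}\hat p_j^t\langle W,\hat\Sigma_j^t\rangle\le C\sum_{j\ne i}\sum_lp_l^t\,\mathbb E_l^tf_j\,\mathbb E_l^tf_i=C\sum_lp_l^t\,\mathbb E_l^th_i\,\mathbb E_l^tf_i\le C\epsilon p_i^t .$$
The same bounds hold in the source by (1). So, for a suitable $C_2$, a constant multiple of $W$ is feasible in (15) with $\lambda=C\epsilon$. By the choice of $\sigma$, we have $\lambda_{i\sigma(i)}\le C\epsilon$ for every $i$.

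Now let $j=\sigma(i)$ and $\psi(x)=x^\top W_{ij}x$. The lower bound in (12) turns (15) into
$$\mathbb E_j^t\psi\le C,\qquad\sum_{l\ne j}p_l^t\,\mathbb E_l^t\psi\le C\epsilon p_j^t .$$
The upper bound in (12), with $\mathbb E_l^tf_j\le\epsilon$ for $l\ne j$, gives
$$1\le\langle W_{ij},\hat\Sigma_j^t\rangle\le C\,\mathbb E_j^t\psi+C\epsilon^2 .$$
Thus $\mathbb E_j^t\psi\ge c$ when $\epsilon_0$ is small. The source bounds follow directly from $\hat\Sigma_l^s\asymp\Sigma_l^s$. A large enough $C_3$ now gives (1) in both domains.

**(ii)** For $j=\sigma(i)$, put $\chi_j=\sum_{l\ne i}\|\hat G_lx\|^2$ and $r_j=\mathbb E_j^t\chi_j$. Summing the leakage bounds of (i) gives $\sum_jp_j^tr_j\le C\epsilon$. An error on class $j$ requires $\|\hat G_ix\|^2\le\chi_j$.

Suppose $\epsilon>0$. By (3), on class $j$ we have $\chi_j\le Cr_j\log^m(1/\epsilon)$ except with probability $\epsilon$. Since $\mathbb E_j^t\|\hat G_ix\|^2\ge1$, the last bound in (3) shows that the error on class $j$ is at most
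$$\epsilon+C\,r_j^{1/(2m)}\sqrt{\log(1/\epsilon)} .$$
Average over $j$ and apply Jensen's inequality. If $\epsilon=0$, then $\chi_j=0$ and $\hat G_ix\ne0$ almost surely on class $j$.

**(iii)** This follows from (i). ∎

The theorem applies to every map $G$ that satisfies Assumption 3.1, including the best one that could be chosen with all target labels known. Losing those labels costs a constant factor in the bounds (1), and possibly a renaming of the classes. Condition (ii) of the assumption is recovered on average over the classes, as $\sum_jp_j^tr_j\le C\epsilon$.

## 4. Model Analysis

**Exact Geometry.** Let $\epsilon=0$, and replace each $\hat G_i$ by a generic combination of its rows. Source class $i$ and target class $\sigma(i)$ then span the same coordinate axis of $\mathbb R^k$. After renaming by $\sigma$, the class-wise feature matrices have equal column spaces across domains and orthogonal column spaces across classes. These are the column-space conditions in Theorem 3.3(ii) of Luo et al. (2021), reached here without target labels.

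**Error Rate.** The exponent in Theorem 3.6(ii) is optimal. Put $\theta=\epsilon^{1/(2m)}$, and take two equally likely classes, identical in the two domains. The input is $(w_1^r,w_2^r)$, where $w=(g_1,\theta g_2)$ in class 1 and $w=(\theta g_1,g_2)$ in class 2. The blocks $G_i=w_i^m/(\mathbb Eg_1^{2m})^{1/2}$ have degree $\ell$ in the input and satisfy Assumption 3.1.

On $[-\theta,\theta]^2$, both densities of $w$ are at least $1/(2\pi e\theta)$. Every classifier therefore has error at least $\theta/(\pi e)$, even if it knows the distributions.

**Identifiability.** Suppose that Assumption 3.1 also holds after the target labels are renamed by a permutation $\sigma$. The two problems then produce identically distributed observations. On one of them, any learner has expected error at least $\frac12\Pr(\sigma(y)\ne y)$. For $\epsilon=0$, part (ii) of the assumption follows from part (i). In that case the condition in Theorem 3.6(iii) is necessary for exact recovery, up to the value of the upper energy bound in (1).

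**Toy Example.** Take uniform labels, affine features, and inputs $(z,z')\in\mathbb R^k\times\mathbb R^k$. In both domains let $z=g_0e_y$. Let $z'=g_1e_y$ in the source and $z'\sim N(0,I_k)$ in the target, with all Gaussians independent. The two domains are mutually singular, and all class means are zero. The source cannot distinguish the invariant feature $z$ from the spurious feature $z'$, which is useless on the target.

The map $G=z$ satisfies Assumption 3.1 with $\epsilon=0$. A block $Mz+M'z'+b$ that vanishes on all target classes except $j$ must have $M'=0$, $b=0$, and $Me_l=0$ for $l\ne j$. It can therefore select only source class $j$. By Theorem 3.6, Algorithm 1 has zero target error with probability at least $0.99$. The same holds after any unknown invertible linear mixing of the coordinates.

**Weak Pseudo-Labels.** When the geometry does not determine $\sigma$, a weak classifier can. Let $\eta=\epsilon^{1/(2m+1)}$ and $R_i=\{\|\hat G_ix\|^2>\eta^{2m}\}$. By (3) and Markov's inequality, the target events $R_i$ and $\{y=\sigma(i)\}$ differ with probability at most $C\eta\,p^t_{\sigma(i)}$.

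Suppose that, on each target class, some classifier outputs the correct label more often than any other label, by a margin greater than $C\eta$. Then its most likely output on $R_i$ is $\sigma(i)$, which reveals the permutation. Such a classifier can have accuracy as low as $1/k+O(\eta)$.

## 5. Conclusion

For polynomial features and polynomial generative classes of bounded degree, the existence of a nearly class-orthogonal and domain-coherent representation is enough to learn one without target labels, up to a renaming of the classes. The tolerated leakage does not depend on the dimension, the number of classes or their proportions. The constants grow quickly with the degree and the SDPs are large, so the result establishes learnability and is not yet a practical method. It remains open whether a first-order method, or a deep feature class, admits a comparable guarantee.
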